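# Detecting a nonsymmetric low-rank signal from the Ginibre spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a square matrix of Gaussian noise to which a signal of bounded rank is added, and we ask how well the signal can be detected from the complex eigenvalues of the sum. We prove that their joint law is contiguous to the real Ginibre eigenvalue law if, and only if, the normalized signal has limiting spectral radius less than one, however large its norm. In that regime the log-likelihood ratio is asymptotically an explicit linear statistic with Gaussian fluctuations. For the outer product of two independent spherical vectors, the eigenvalues undergo no phase transition: we compute the error of the best test and find that it is positive at every signal-to-noise ratio.

## I. Introduction

The recovery of a rank-one matrix $UV^T$ from Gaussian noise is a basic model of high-dimensional inference, and much of it is understood through the singular values of the observation. One of them leaves the bulk at a critical signal-to-noise ratio (SNR) [2]. When $U$ and $V$ are uniform on spheres, Luneau, Macris and Barbier [1] computed the asymptotic mutual information and showed that estimation becomes possible at this same SNR $\lambda_{\rm IT}$. For independent entries see [3].

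A parallel line of research concerns detection. For spiked Wigner and Wishart matrices below the outlier threshold, no test based on the spectrum is consistent, and the log-likelihood ratio is asymptotically Gaussian [4]–[7]. In these Hermitian problems the spectrum is a sufficient statistic for a uniformly rotated signal.

A square nonsymmetric matrix also has a second spectrum, made of its complex eigenvalues. The conclusion of [1] suggests that the mutual information might be reached through Ginibre's circular law. This raises a question: *what do the complex eigenvalues know about the signal?*

Several particular statistics have been studied. Tao [8] proved that outliers come only from eigenvalues of the signal outside the unit disc; see also [9]. For complex noise, the mean density with a non-normal source is computed in [10], edge correlations in [11], and the rightmost eigenvalue is considered in [12]. The effect of a normal rank-one signal on constrained spectra is studied on the exponential scale in [13]. These results do not limit what a test using all the eigenvalues can do. Nor does the second moment method on the matrix, because a signal of large norm is plainly visible in the matrix.

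In this work we determine the likelihood ratio of the whole spectrum for every signal of fixed rank. To our knowledge this was not known even in rank one. The proof removes the eigenvalues one at a time. It uses Edelman's form of the real Schur decomposition [14], in the partial version that goes back to [15] and is used for deformed ensembles in [16]. The correctors we introduce follow the perturbed test function method of stochastic averaging [17].

Section II states the results. Section III proves the main theorem, with the supporting estimates in the appendices. Section IV returns to the suggestion of [1].

## II. Problem setting and main results

Fix $k\ge1$. Let $A\in\mathbb R^{k\times k}$ and let $X\in\mathbb R^{n\times k}$ have orthonormal columns. We consider
$$Y=\sqrt n\,XAX^T+Z,\tag{1}$$
where $Z\in\mathbb R^{n\times n}$ has i.i.d. $\mathcal N(0,1)$ entries. Every signal of rank at most $k/2$ has this form. We observe only the unordered eigenvalues $\zeta_1,\dots,\zeta_n$ of $Y$. Their law $\mathbb P_{n,A}$ does not depend on $X$.

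We write $r(A)$ for the spectral radius and $\mathcal A=\{A:r(A)<1\}$. Norms and inner products of matrices are those of Frobenius. The uniform probability measures on the unit disc $\mathbb D$ and on the unit circle are $\mu$ and $\omega$. Two sequences of laws are *mutually contiguous* if the same sequences of events have vanishing probability under both.

### A. Likelihood ratio of the spectrum

For $A\in\mathcal A$, the Hermitian matrix
$$M_A(z)=I+A^TA-\bar zA-zA^T=(A-z)^*(A-z)+(1-|z|^2)I$$
is positive definite for $z$ in a neighbourhood of $\overline{\mathbb D}$. Define
$$f_A(z)=-\frac12\ln\det M_A(z),\qquad \sigma^2(A)=\frac1{2\pi}\int_{\mathbb D}|\nabla f_A|^2\,d^2z-\frac12\ln\det(I-A\otimes A).\tag{2}$$
Functions defined near $\overline{\mathbb D}$ are extended to $\mathbb C$ by a fixed smooth radial cutoff, equal to one near $\overline{\mathbb D}$ and supported in $\{|z|<2\}$.

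**Theorem 1.** *Let $A_n\to A$ in $\mathbb R^{k\times k}$.*

*(i) Suppose $r(A)<1$. Then $\mathbb P_{n,A_n}$ and $\mathbb P_{n,0}$ are mutually contiguous. Let $S_n$ be $\sum_jf_A(\zeta_j/\sqrt n)$ minus its expectation under $\mathbb P_{n,0}$, and let $\sigma^2=\sigma^2(A)$. Under both laws,*
$$\ln\frac{d\mathbb P_{n,A_n}}{d\mathbb P_{n,0}}=S_n-\frac{\sigma^2}2+o_{\mathbb P}(1).\tag{3}$$
*Moreover, $S_n$ converges in law to $\mathcal N(0,\sigma^2)$ under $\mathbb P_{n,0}$ and to $\mathcal N(\sigma^2,\sigma^2)$ under $\mathbb P_{n,A_n}$. The total variation distance between the two laws tends to $\operatorname{erf}(\sigma/\sqrt8)$.*

*(ii) Suppose $r(A)\ge1$. Then the total variation distance tends to one.*

The absence of outliers is thus an instance of a general fact. If $r(A)<1$, *every* property that holds for the real Ginibre spectrum with probability tending to one also holds for the spectrum of $Y$. This covers properties of the smallest gaps, of the extreme eigenvalues and of the number of real eigenvalues.

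### B. Rank-one signals

We now take the model of [1] with a square matrix,
$$Y=\sqrt{\lambda/n}\;UV^T+Z,\qquad U,V\in\mathbb R^n,\tag{4}$$
where $(U,V)$ is independent of $Z$.

**Theorem 2.** *Assume that $\lambda\|U\|^2\|V\|^2/n^2\to s$ and $\sqrt\lambda\,V^TU/n\to a$ in probability, for constants $s$ and $a$. If $|a|\ge1$, the signal can be detected from the eigenvalues with vanishing error. If $|a|<1$, the conclusions of Theorem 1(i) hold for the eigenvalue law of (4), with*
$$f(z)=-\frac12\ln\Big(|z-a|^2+(1+s-a^2)(1-|z|^2)\Big),$$
$$\sigma^2=\frac12\Big(\frac s{1-a^2}-\ln(1+s-a^2)-\ln(1-a^2)\Big).$$

The proof is in Appendix G. Let $U$ and $V$ be independent and uniform on the spheres of radii $\sqrt{\rho_un}$ and $\sqrt{\rho_vn}$. Then $a=0$ and $s=\lambda/\lambda_{\rm IT}$, where $\lambda_{\rm IT}=1/(\rho_u\rho_v)$. An optimal test thresholds $\sum_j\ln(1+s-s|\zeta_j|^2/n)$, and the sum of its two error probabilities tends to
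$$\operatorname{erfc}\sqrt{\frac{s-\ln(1+s)}{16}}.\tag{5}$$
This expression is analytic in $s>0$ and lies strictly between zero and one, so nothing happens at $\lambda_{\rm IT}$. At $\lambda=10\lambda_{\rm IT}$ the top singular value is far outside the bulk, yet (5) is still about $0.33$.

## III. Proof of Theorem 1

The likelihood ratio obeys an exact recursion in which one real eigenvalue, or one conjugate pair, is removed and the signal is slightly modified. When the eigenvalues are removed roughly from the outside in, the signal follows a flow that stays in $\mathcal A$ and contracts to zero. We construct an approximate solution of the recursion and control the error along this flow.

Until Section III-G we assume $A_n\to A\in\mathcal A$, and we discard finitely many $n$ so that all $A_n$ lie in $\mathcal A$.

### A. Estimates on linear statistics

Let $\nu_n=\sum_j\delta_{\zeta_j/\sqrt n}-n\mu$. We use three known results.

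- **(F1)** [18, Theorem 2.3, which covers real entries]. Let $\varepsilon,D>0$, and let $g\in\mathcal C^2$ be supported in $\{|z|<2\}$ and possibly depend on $n$. Then $|\nu_n(g)|\le n^\varepsilon\|\Delta g\|_{L^1}$ with $\mathbb P_{n,0}$-probability at least $1-C_{\varepsilon,D}n^{-D}$.
- **(F2)** [19, Theorem 2.2]. Let $h\in\mathcal C^3$ be real and compactly supported, with $h(\bar z)=h(z)$. Under $\mathbb P_{n,0}$, the mean of $\nu_n(h)$ is bounded. The centred variable converges, with its moments, to a Gaussian of variance
$$\frac1{2\pi}\int_{\mathbb D}|\nabla h|^2\,d^2z+\sum_{p\in\mathbb Z}|p|\,|\hat h(p)|^2,$$
where $\hat h(p)$ are the Fourier coefficients of $h$ on the unit circle.
- **(F3)** [8, Theorem 1.7]. Under $\mathbb P_{n,A_n}$, and under $\mathbb P_{n,0}$, we have $\max_j|\zeta_j|\le(1+o_{\mathbb P}(1))\sqrt n$.

To transfer estimates from $Z$ to $Y$, let $\psi_n(z)=\ln|\det(Y/\sqrt n-z)|-\ln|\det(Z/\sqrt n-z)|$. Then $\nu_n(g)$ for $Y$ and $\nu_n(g)$ for $Z$ differ by $\frac1{2\pi}\int\psi_n\Delta g$.

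**Proposition 1.** *For every $q\in[1,\infty)$, $\ \sup_n\mathbb E\int_{|z|\le2}|\psi_n(z)|^q\,d^2z<\infty$.*

The proof is in Appendix A.

### B. Removing the eigenvalues one at a time

A *block* is a real eigenvalue or a pair of conjugate eigenvalues. An *arrangement* is a numbering of the eigenvalues in which the members of each pair are adjacent, the one in the upper half-plane coming last. An index $m$ is a *cut* if $\{\zeta_1,\dots,\zeta_m\}$ is a union of blocks. For a cut $m$, let $d=d_m\in\{1,2\}$ be the size of the block ending at $m$, and set
$$m'=m-d,\qquad z=z_m=\zeta_m/\sqrt m.$$

We attach to this block a random $d\times d$ matrix $R$. If $d=1$, set $R=z$ and $\vartheta=t=0$. If $d=2$, draw $\vartheta>0$ with density proportional to
$$\frac{\vartheta\,e^{-\vartheta^2/2}}{\sqrt{\vartheta^2+4(\operatorname{Im}\zeta_m)^2}},\tag{6}$$
and set $t=\vartheta/(2\sqrt m)$ and
$$R=R\big(\operatorname{Re}z,\sqrt{(\operatorname{Im}z)^2+t^2},\,t\big),\qquad R(a,b,t)=\begin{pmatrix}a&t+b\\t-b&a\end{pmatrix}.$$
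In both cases $m\|R\|^2=d|\zeta_m|^2+\vartheta^2$. The law (6) is stochastically dominated by the Rayleigh law $\vartheta e^{-\vartheta^2/2}d\vartheta$, since the ratio of the densities is decreasing.

Let $T_m$ be the $m\times m$ block upper triangular matrix whose diagonal blocks are independent copies of the matrices $\sqrt j\,R$ attached to the cuts $j\le m$, with $j=m$ in the top left corner. The entries above these blocks are independent standard Gaussians. For an independent uniform $m\times k$ orthonormal frame $X_m$, define
$$L_m(B)=\mathbb E\exp\Big(\sqrt m\,\langle X_mBX_m^T,T_m\rangle-\frac m2\|B\|^2\Big).\tag{7}$$

**Proposition 2.** *For almost every spectrum and all its arrangements, $d\mathbb P_{n,A}/d\mathbb P_{n,0}=L_n(A)$. For every cut $m\ge k+2$,*
$$L_m(B)=\mathbb E\big[W\,L_{m'}(B')\big],\tag{8}$$
*where*
$$W=\exp\Big(m\langle Bx,xR\rangle-\frac m2\|Bx\|^2\Big),\qquad B'=\sqrt{\frac m{m'}}\,(I-xx^T)^{1/2}B\,(I-xx^T)^{1/2}.$$
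*Here $x\in\mathbb R^{k\times d}$ is independent of $R$ and has density proportional to $\det(I-x^Tx)^{(m-k-d-1)/2}$ on $\{x^Tx\prec I\}$.*

The proof is in Appendix B. We call $(x,R)$ a *step* and write $y=\sqrt m\,x$.

### C. Regular arrangements

We are free to choose the arrangement. For a cut $m$, put $\nu_m=\sum_{j\le m}\delta_{\zeta_j/\sqrt m}-m\mu$. Given a sequence $\varepsilon_n\to0$, an arrangement is *regular* if, for every cut $m\in[n^{1/5},n]$,
$$\max_{j\le m}|\zeta_j|\le(1+\varepsilon_n)\sqrt m\qquad\text{and}\qquad|\nu_m(h)|\le m^{2/5}\|h\|_{\mathcal C^5}\ \text{ for all }h.\tag{9}$$

**Proposition 3.** *For a suitable sequence $\varepsilon_n\to0$, a regular arrangement exists with probability tending to one under both $\mathbb P_{n,0}$ and $\mathbb P_{n,A_n}$.*

The proof, in Appendix C, sorts the eigenvalues by a randomly blurred modulus. The next statement is deterministic and is the core of the argument.

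**Proposition 4.** *There is a constant $\kappa$ such that, uniformly over regular arrangements,*
$$\ln L_n(A_n)=\nu_n(f_{A_n})+\kappa+o(1).$$

In Sections III-D and III-E the arrangement is regular, and $o(\cdot)$ refers to $n\to\infty$, uniformly in the cuts $m\ge n^{1/4}/2$. Positive constants $c,C$ do not depend on $n$, $m$ or the arrangement. Test functions satisfy $h(\bar z)=h(z)$.

We first record how $\nu_m$ changes in one step. Let $\mathcal Eh(z)=\frac d{ds}h(sz)|_{s=1}$ and $h^\sharp=h(\sqrt{m/m'}\,\cdot)$. Then $\nu_{m'}(h)$ equals $\nu_m(h^\sharp)-d\,h^\sharp(z)$ plus $d$ times the average of $h$ over the annulus with radii $1$ and $\sqrt{m/m'}$. For smooth $h$, Taylor's formula and (9) give
$$\nu_{m'}(h)=\nu_m(h)-d\,(\delta_z-\omega)(h)+\frac d{2m}\nu_m(\mathcal Eh)+\frac{d^2}m\Big(\frac{\omega(\mathcal Eh)}4-\frac{\mathcal Eh(z)}2\Big)+O(m^{-8/5}).\tag{10}$$
To lower order,
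$$\nu_{m'}(h)=\nu_m(h)-d\,(\delta_z-\omega)(h)+O\big(m^{-3/5}\|h\|_{\mathcal C^6}\big).\tag{11}$$
Summing (11) shows that the points $z_j$ equidistribute on the circle: for fixed $0<a<b\le1$,
$$\sum_{\text{cuts }j\in(am,bm]}d_j\,h(z_j)=(b-a)\,m\,\omega(h)+o(m).\tag{12}$$
By approximation, (12) holds uniformly over bounded equicontinuous families of functions $h$.

### D. An approximate solution of the recursion

For $B\in\mathcal A$, define
$$P_B(z)=\operatorname{Re}M_B(z)^{-1},\qquad v(B,z)=\frac12\big(B-P_B(z)B-BP_B(z)\big),\qquad\bar v(B)=\omega\big(v(B,\cdot)\big),$$
where the real part is taken entrywise. We will see that $v$ is the drift of the signal. Define also
$$\Psi(B)=\sum_{p\ge1}\|B^p\|^2,\qquad K_B(w,z)=\langle\nabla_Bf_B(w),v(B,z)\rangle+\frac12\mathcal Ef_B(w).$$
The function $\Psi$ is smooth on $\mathcal A$. It is lower semicontinuous, infinite outside $\mathcal A$ and at least $\|B\|^2$, so its sublevel sets are compact subsets of $\mathcal A$.

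**Lemma 1.** *For $B\in\mathcal A$:*

*(a) $\omega(f_B)=0$;*

*(b) $K_B(w,z)=K_B(z,w)$, and $\omega(K_B(w,\cdot))=\Psi(B)/2$ does not depend on $w$;*

*(c) $\langle\nabla\Psi(B),\bar v(B)\rangle\le-\Psi(B)$.*

The proof is in Appendix D. Part (c) is the reason why the spectral radius, and not the norm, decides contiguity.

Given $\eta,t_0>0$, call a step *short* if $\|x\|\le\eta$ and $t\le t_0$, and *long* otherwise.

**Lemma 2.** *Let $\varepsilon\in[0,1]$. Let $\mathcal K\ni0$ be a compact set of matrices such that $M_B(z)+\varepsilon B^TB\succ0$ for $B\in\mathcal K$ and $|z|\le1$. If $t_0$ and then $\eta$ are small enough, the following hold uniformly in $B\in\mathcal K$.*

*(a) $\mathbb E[W\mathbf 1_{\rm long}]\le e^{-cm}$.*

*(b) $\mathbb E[We^{-\varepsilon m\|Bx\|^2/2}]=(1+o(1))\det(M_B(z)+\varepsilon B^TB)^{-d/2}$.*

*(c) If $\varepsilon=0$, then*
$$\ln\mathbb E[W\mathbf 1_{\rm short}]=d\,f_B(z)+\frac{\gamma_m(B)}m+O(m^{-3/2}),\qquad|\gamma_m(B)|\le C\|B\|.$$
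*There is a function $\gamma(B,z)$, continuous for $\operatorname{Im}z>0$, such that $\gamma_m(B)-\gamma(B,z_m)\to0$ uniformly when $\operatorname{Im}z_m$ is bounded away from zero.*

*(d) If $\varepsilon=0$, then under the law of the step reweighted by $W\mathbf 1_{\rm short}$ and normalized,*
$$\mathbb E\,e^{c\|y\|^2}\le C,\qquad\mathbb E\,yy^T=d\,P_B(z)+O(m^{-1/2}).\tag{13}$$

**Lemma 3.** *(a) For every cut $m\ge n^{1/5}$ and every $B$, $\ |\ln L_m(B)|\le3km\|B\|+m\|B\|^2/2$, and $\ln L_m(B)\le3km\|B\|$.*

*(b) For every $R_0$, $\ \sup_{\|B\|\le R_0}\ln L_m(B)\le o(m)$.*

These lemmas are proved in Appendices E and F. Now fix
$$\Psi_0=9\big(1+\sup_n\Psi(A_n)\big),\qquad\mathcal K=\{\Psi\le2\Psi_0\}.$$
Take $\eta$ so small that, when $\Psi(B)\le\Psi_0$ and the step is short, the segment $[B,B']$ lies in $\mathcal K$ and $\|B'-B\|\le\|B\|/2$. For a short step,
$$B'-B=\frac1{2m}\big(dB-yy^TB-Byy^T\big)+O\Big(\|B\|\frac{1+\|y\|^4}{m^2}\Big)=O\Big(\|B\|\frac{1+\|y\|^2}m\Big).\tag{14}$$
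Under any law satisfying (13), we therefore have
$$\mathbb E[B'-B]=\frac dm\,v(B,z)+O\big(\|B\|m^{-3/2}\big).\tag{15}$$

Our approximation of $\ln L_m$ is
$$\Phi_m(B)=\nu_m(f_B)+\frac1{2m}(\nu_m\otimes\nu_m)(K_B).$$
By (9), $\Phi_m$ and its first two derivatives are $O(m^{2/5})$ on $\mathcal K$. The quadratic term and its derivatives are $O(m^{-1/5})$, but this term is needed for a cancellation.

**Lemma 4.** *There is a smooth function $\chi$ with $\chi(0,z)=0$ such that, for $\Psi(B)\le\Psi_0$,*
$$\ln\mathbb E\big[W\mathbf 1_{\rm short}\,e^{\Phi_{m'}(B')}\big]=\Phi_m(B)+\frac{\Gamma_m(B)}m+O(m^{-11/10}),$$
*where $\Gamma_m(B)=\gamma_m(B)+d^2\chi(B,z_m)$.*

*Proof.* Write $f=f_B$, $K=K_B$ and $J(w)=\langle\nabla_Bf_B(w),v(B,z)\rangle$. By (14),
$$\Phi_{m'}(B')-\Phi_{m'}(B)=O\big(m^{-3/5}(1+\|y\|^2)\big).\tag{16}$$
We expand the exponential of this difference and use Lemma 2(c,d) and (15). The left-hand side of the lemma equals
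$$d\,f(z)+\frac{\gamma_m(B)}m+\Phi_{m'}(B)+\frac dm\,\nu_{m'}(J)+O(m^{-11/10}).$$
We now pass from $\nu_{m'}$ to $\nu_m$. By (10) and Lemma 1(a),
$$d\,f(z)+\nu_{m'}(f)=\nu_m(f)+\frac d{2m}\nu_m(\mathcal Ef)+\frac{d^2}m\Big(\frac{\omega(\mathcal Ef)}4-\frac{\mathcal Ef(z)}2\Big)+O(m^{-8/5}).$$
By (11),
$$\frac dm\,\nu_{m'}(J)=\frac dm\,\nu_m(J)-\frac{d^2}m(\delta_z-\omega)(J)+O(m^{-8/5}).$$
Finally, apply (11) in both variables of $K$. Since $\nu_m$ has total mass zero, Lemma 1(b) gives $(\nu_m\otimes\omega)(K)=0$. By the symmetry of $K$,
$$\frac{\nu_{m'}^{\otimes2}(K)}{2m'}=\frac{\nu_m^{\otimes2}(K)}{2m}-\frac dm\,\nu_m\big(K(\cdot,z)\big)+\frac{d^2}{2m}(\delta_z-\omega)^{\otimes2}(K)+O(m^{-6/5}).$$
Add the three identities. The terms of the form $m^{-1}\nu_m(\cdot)$ cancel, because $K(\cdot,z)=J+\frac12\mathcal Ef$. The coefficient of $d^2/m$ defines $\chi(B,z)$. It vanishes at $B=0$, where $f$, $J$ and $K$ vanish. ∎

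### E. Proof of Proposition 4

We may assume $A_n\ne0$; when $A_n=0$ the argument below applies with a chain that stays at zero. Define a Markov chain indexed by the cuts in decreasing order, with $B_n=A_n$. At the cut $m$, draw the step from its law reweighted by $W\mathbf 1_{\rm short}e^{\Phi_{m'}(B')}$ and normalized, and put $B_{m'}=B'$. By (16), this law also satisfies (13), and hence (15).

We stop at the first cut $\tau$ for which $\tau\le n^{1/4}$ or $\Psi(B_\tau)>\Psi_0\tau/n$. If the latter inequality holds, we say that the chain *exits*. The matrices $B_m$ never vanish.

**1) Representation of the error.** Let $H_m=L_me^{-\Phi_m}$. By Lemmas 2(a) and 3(b), long steps contribute at most $e^{-cm+o(m)}$ to (8). Lemma 4 then gives, before the chain stops,
$$H_m(B_m)=e^{\Gamma_m(B_m)/m+O(m^{-11/10})}\,\mathbb E[H_{m'}(B_{m'})\mid B_m]+O(e^{-cm}).$$
For $m>\tau$ we have
$$|\Gamma_m(B_m)|\le C\|B_m\|\le C\sqrt{m/n}.\tag{17}$$
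All partial sums of $\Gamma_m(B_m)/m$ are therefore bounded by a constant. Iterating,
$$H_n(A_n)=(1+o(1))\,\mathbb E\Big[\exp\Big(\sum_{\text{cuts }m>\tau}\frac{\Gamma_m(B_m)}m\Big)H_\tau(B_\tau)\Big]+o(1).\tag{18}$$

**2) Exits are negligible.** Let $u_B(z)=\langle\nabla\Psi(B),v(B,z)\rangle/\Psi(B)$. By Lemma 1(c), $\omega(u_B)\le-1$. On $\mathcal K\setminus\{0\}$ we have $\Psi(B)\asymp\|B\|^2$, $\|u_B\|_{\mathcal C^6}\le C$ and $\|\nabla_Bu_B\|_{\mathcal C^5}\le C/\|B\|$. Consider
$$\xi_m=\ln\frac{n\Psi(B_m)}m+\frac{\nu_m(u_{B_m})}m.$$
By (14) and (15), the increment of the first term has conditional mean $\frac dm(u_{B_m}(z)+1)+O(m^{-3/2})$. By (9), (11) and (14), the increment of the second term is
$$-\frac dm\big(u_{B_m}(z)-\omega(u_{B_m})\big)+O\big(m^{-8/5}(1+\|y\|^2)\big).$$
Thus $\xi_{m'}-\xi_m$ has conditional mean at most $Cm^{-3/2}$ and is $O((1+\|y\|^2)/m)$.

Fix a cut $m$ and let $\theta=c_1m$ with $c_1$ small. By (13), at every cut $j>m$ reached before stopping,
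$$\mathbb E\big[e^{\theta(\xi_{j'}-\xi_j)}\mid B_j\big]\le\exp\big(C\theta j^{-3/2}+C\theta^2j^{-2}\big).$$
An exit at $m$ requires $\xi_m-\xi_n\ge\ln9-o(1)\ge2$. By Markov's inequality, its probability is at most
$$\exp\big(-2c_1m+Cc_1^2m+C\sqrt m\big)\le e^{-cm}.$$
On this event $H_m(B_m)\le e^{o(m)}$ by Lemma 3(b). Summing over $m\ge n^{1/4}-2$ shows that exits contribute $o(1)$ to (18).

If there is no exit, then $\tau\le n^{1/4}$ and $\tau\|B_\tau\|=O(n^{-1/8})$. Lemma 3(a) and the bound $|\Phi_\tau(B_\tau)|\le C\tau\|B_\tau\|$ give $H_\tau(B_\tau)=1+o(1)$.

**3) Convergence of the exponent.** Let $\beta$ solve the ordinary differential equation $\beta'=\bar v(\beta)$, $\beta(0)=A$. By Lemma 1(c), the solution is global and $\Psi(\beta(s))\le e^{-s}\Psi(A)$.

By (11) and (13)–(15), the increments of $B_m+m^{-1}\nu_m(v(B_m,\cdot))$ have conditional mean $\frac dm\bar v(B_m)+O(m^{-3/2})$ and second moment $O(m^{-2})$. The added term is $O(m^{-3/5})$. Doob's inequality and Grönwall's lemma show that, for each $\varepsilon>0$,
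$$\max_{m\ge\varepsilon n}\big\|B_m-\beta(\ln(n/m))\big\|\to0\quad\text{in probability}.$$

By (17), the cuts $m\le\varepsilon n$ contribute $O(\sqrt\varepsilon)$ to the sum in (18). By (12), the other cuts with $\operatorname{Im}z_m\le\varepsilon^2$, which include all real eigenvalues, contribute $O(\varepsilon)+o(1)$. At the remaining cuts $d=2$ and $\Gamma_m(B)=\Gamma(B,z_m)+o(1)$, where $\Gamma=\gamma+4\chi$ is extended by $\Gamma(B,\bar z)=\Gamma(B,z)$. Applying (12) on short intervals and letting $\varepsilon\to0$, we find that the sum converges in probability to
$$\kappa=\frac12\int_0^\infty\omega\big(\Gamma(\beta(s),\cdot)\big)\,ds.$$
The sum is bounded, so (18) gives $H_n(A_n)\to e^\kappa$. Since $\Phi_n(A_n)=\nu_n(f_{A_n})+O(n^{-1/5})$, the proposition follows. ∎

### F. Contiguity when $r(A)<1$

By (F2) and the uniform boundedness principle, $\mathbb E\,\nu_n(h)^2\le C\|h\|_{\mathcal C^3}^2$ under $\mathbb P_{n,0}$, for test functions supported in $\{|z|\le2\}$. By Proposition 1, the same bound holds under $\mathbb P_{n,A_n}$. Under both laws, $\nu_n(f_A)$ is therefore tight and $\nu_n(f_{A_n}-f_A)\to0$ in probability. Propositions 2–4 yield, under both laws,
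$$\ln\frac{d\mathbb P_{n,A_n}}{d\mathbb P_{n,0}}=S_n+\kappa_n+o_{\mathbb P}(1),$$
where $\kappa_n=\kappa+\mathbb E_{n,0}\,\nu_n(f_A)$ is a bounded sequence. The log-likelihood ratio is tight under both laws, so they are mutually contiguous.

On the unit circle,
$$f_A(z)=-\ln|\det(I-\bar zA)|=\sum_{p\ge1}\frac{\operatorname{tr}A^p}p\operatorname{Re}z^p.$$
The boundary term in (F2) is then $\frac12\sum_{p\ge1}(\operatorname{tr}A^p)^2/p=-\frac12\ln\det(I-A\otimes A)$. Hence $S_n\to\mathcal N(0,\sigma^2)$ in law under $\mathbb P_{n,0}$.

By Le Cam's first lemma [21, Chapter 6], every limit in law of the likelihood ratio has mean one. This forces $\kappa_n\to-\sigma^2/2$ and proves (3). Le Cam's third lemma gives the limit of $S_n$ under $\mathbb P_{n,A_n}$. The total variation distance tends to that between $\mathcal N(0,\sigma^2)$ and $\mathcal N(\sigma^2,\sigma^2)$, which is $\operatorname{erf}(\sigma/\sqrt8)$. ∎

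### G. Singularity when $r(A)\ge1$

Let $G=Z/\sqrt n$. We may take $X$ uniform and independent of $G$. The operator norm of $G$ is bounded in probability and $n^{-1}\operatorname{tr}G^j\to0$, so $X^TG^jX\to0$ in probability for each $j\ge1$. Expanding the power gives
$$\operatorname{tr}(Y/\sqrt n)^p=\operatorname{tr}G^p+\operatorname{tr}A^p+o_{\mathbb P}(1).$$
Fix $N$ and put $s_N=\sum_{p\le N}(\operatorname{tr}A^p)^2/p$. By (F2), and (F3) for $G$, the statistic
$$\sum_{p\le N}\frac{\operatorname{tr}A^p}p\sum_j(\zeta_j/\sqrt n)^p,$$
after a deterministic centring, tends to $\mathcal N(0,s_N)$ under $\mathbb P_{n,0}$. It therefore tends to $\mathcal N(s_N,s_N)$ under $\mathbb P_{n,A_n}$.

It remains to see that $s_N\to\infty$. Otherwise the identity
$$\det(I-\theta\,A\otimes A)=\exp\Big(-\sum_{p\ge1}\theta^p(\operatorname{tr}A^p)^2/p\Big)$$
would extend from small $\theta$ to $[0,1]$. This is impossible, because the determinant vanishes at $\theta=r(A)^{-2}\le1$. ∎

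## IV. Conclusion

We return to the spectral approach suggested in [1]. For spherical priors, the free entropy of (4) is $n^{-1}$ times the log-likelihood ratio of $Y$ against pure noise. It is a function of the singular values. For $\lambda>\lambda_{\rm IT}$ it converges in probability to a positive constant in the presence of the signal [1], whereas its positive part tends to zero under pure noise. By Theorem 2, no function of the complex eigenvalues can approximate it in both cases. The transition found in [1] is invisible in the Ginibre spectrum.

Our proof relies on Gaussian noise through the Schur decomposition, and on the fixed size and bounded norm of $A$ through the compactness of $\mathcal K$. It does not describe the eigenvalues that remain after the outliers are removed when $r(A)>1$. The recursion (8) is exact in that case too and gives a starting point.

## Appendix A. Proof of Proposition 1

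Take for $X$ the first $k$ columns of the identity, and split $G=Z/\sqrt n$ into blocks with $G_{11}$ of size $k\times k$. Fix $|z|\le2$, nonzero and not an eigenvalue of $A_n$. Put
$$\Xi=G_{11}-G_{12}(G_{22}-z)^{-1}G_{21},\qquad p(E)=|\det(E+\Xi)|^2.$$
Schur's determinant formula gives $2\psi_n(z)=\ln p(A_n-z)-\ln p(-zI)$.

Let $\mathbb E_*$ be the expectation given $G_{22}$. The conditional law of $\Xi$ is invariant under left and right multiplication by signed permutation matrices. Distinct minors of $\Xi$ are therefore orthogonal, and the second moment $c_j$ of a $j\times j$ minor depends only on $j$, with $c_0=1$. Expanding the determinant,
$$\mathbb E_*p(E)=\sum_{j=0}^kc_{k-j}\,e_j(E),$$
where $e_j(E)$ is the $j$th elementary symmetric function of the squared singular values of $E$. For bounded $E$ we have $c|\det E|^2\le e_j(E)\le C$. Hence
$$\big|\ln\mathbb E_*p(A_n-z)-\ln\mathbb E_*p(-zI)\big|\le C\big(1+\big|\ln|z|\big|+\big|\ln|\det(A_n-z)|\big|\big).$$
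The right-hand side is bounded in $L^q(\{|z|\le2\})$, uniformly in $n$.

Given $G_{22}$, $p(E)$ is a nonnegative polynomial of degree at most $4k$ in Gaussian variables. The Carbery–Wright inequality [20, Theorem 8] states that such a polynomial satisfies $\mathbb P(p\le\theta\,\mathbb Ep)\le Ck\,\theta^{1/(4k)}$, in any dimension. Markov's inequality controls the upper tail. All moments of $\ln p(E)-\ln\mathbb E_*p(E)$ are thus bounded independently of $n$, $z$ and $E$. ∎

## Appendix B. Proof of Proposition 2

Almost surely $Z$ has simple spectrum. For each order of its blocks, it has a real Schur decomposition $Z=QTQ^T$, unique up to block diagonal orthogonal matrices. The Jacobian of this parametrization is proportional to $\prod|\zeta_i-\zeta_j|$, taken over pairs of eigenvalues in different blocks [14]. The order of the blocks does not matter here: the Jacobian is the product of the determinants of the maps $H\mapsto HT_{bb}-T_{cc}H$, which depend only on the eigenvalues.

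Given the spectrum, $Q$ may therefore be taken uniform and independent of $T$. The entries above the diagonal blocks are standard Gaussians. The diagonal blocks are independent Gaussian matrices conditioned on their eigenvalues.

Up to orthogonal conjugation, a $2\times2$ Gaussian matrix is $R(a,b,t)$ with density proportional to $t\,e^{-a^2-b^2-t^2}$ on $b,t>0$. Its eigenvalues are $a\pm i\sqrt{b^2-t^2}$. Conditioning on them gives the density (6) for $2t$.

The likelihood ratio of the spectrum is the conditional expectation of $\exp(\sqrt n\langle XAX^T,Z\rangle-n\|A\|^2/2)$. Since $Q^TX$ is a uniform frame, it equals (7) with $m=n$. There are finitely many arrangements, so one null set serves for all.

For the recursion, let $x^T$ be the first $d$ rows of $X_m$. They have the stated density. The other rows form $X_{m'}(I-xx^T)^{1/2}$, with $X_{m'}$ uniform and independent of $x$. Put $\Theta=\sqrt m\,X_mBX_m^T$, so that the exponent in (7) is $\langle\Theta,T_m\rangle-\|\Theta\|^2/2$. We split it in three parts:

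- The first $d$ columns contribute $m\langle x^TBx,R\rangle-\frac m2\|Bx\|^2=\ln W$.
- The rest of the first $d$ rows contributes a Gaussian factor of mean one.
- The lower right block of $\Theta$ is $\sqrt{m'}X_{m'}B'X_{m'}^T$ and contributes $L_{m'}(B')$. ∎

## Appendix C. Proof of Proposition 3

Let $\varepsilon=1/100$, and let $\ell_u$ be $1/\pi$ times Lebesgue measure on $\{|\zeta|^2\le u\}$. Consider a deterministic family of $O(n^3)$ functions $g$, supported in $\{|\zeta|<2\sqrt n\}$, with $\|\Delta g\|_\infty\le n^3$. With probability tending to one under either law, all of them satisfy
$$\Big|\sum_jg(\zeta_j)-\ell_n(g)\Big|\le Cn^\varepsilon\big(1+\|\Delta g\|_{L^1}\big).\tag{19}$$
For $Z$ this is (F1), since $\|\Delta g\|_{L^1}$ is scale invariant. For $Y$ it follows from Proposition 1 and Hölder's inequality with $q$ large.

Let $F$ be a smooth distribution function of a law on $[0,1]$. Give each block the key $|\zeta|^{2/3}$ plus an independent random number with this law, and sort the blocks by increasing key. We show that this arrangement is regular with high probability.

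For an integer $N\in[n^{1/5}/2,2n]$, put $s=N^{1/3}$. The blocks with key at most $s$ form an initial segment, of length $m_N$. Given the spectrum, each block belongs to it independently with probability
$$p_N(\zeta)=F\big(s-|\zeta|^{2/3}\big).$$
This function equals $1$ for $|\zeta|^2\le(s-1)^3$ and $0$ for $|\zeta|^2\ge N$. The annulus in between has area $O(s^2)$ and relative width $O(1/s)$. On it, $|\nabla p_N|=O(s^{-1/2})$ and $|\nabla^2p_N|=O(s^{-1})$.

Write $h_N=h(\cdot/\sqrt N)$. Then $\|\Delta(p_Nh_N)\|_{L^1}\le Cs\|h\|_{\mathcal C^2}$. Applying (19) to $F(s+1-|\zeta|^{2/3})-F(s-1-|\zeta|^{2/3})$ shows that the annulus contains $O(s^2)$ eigenvalues. Hoeffding's inequality and (19) now give
$$\sum_{j\le m_N}h_N(\zeta_j)=\ell_n(p_Nh_N)+O\big(n^\varepsilon s\|h\|_{\mathcal C^2}\big),\tag{20}$$
with high probability, simultaneously for all $N$ and all $h(z)=e^{iq\cdot z}$ with $q\in\mathbb Z^2$ and $|q|\le n$. For $|q|>n$, (20) is trivial. Multiplying a general $h$ by a cutoff and expanding it in a Fourier series, we obtain (20) for all $h$, with $\|h\|_{\mathcal C^5}$ in place of $\|h\|_{\mathcal C^2}$.

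Let $\bar m_N=\ell_n(p_N)=(1+o(1))\min(N,n)$. Taking $h=1$ gives $m_N=\bar m_N+O(n^\varepsilon s)$. The measures $p_N\ell_n$ and $\ell_{\bar m_N}$ are rotation invariant, have the same mass and agree outside the annulus. Their integrals of $h_N$ thus differ by $O(s\|h\|_{\mathcal C^1})$.

By (F3), $m_{2n}=n$ with high probability. For a cut $m\ge n^{1/5}$, let $N$ be the least index with $m_N\ge m$. Since $\bar m_N-\bar m_{N-1}=O(1)$, we have $m_N-m=O(n^\varepsilon s)$. Hence $m=(1+o(1))\min(N,n)$ and
$$\Big|\sum_{j\le m}h_N(\zeta_j)-\ell_m(h_N)\Big|\le Cn^\varepsilon m^{1/3}\|h\|_{\mathcal C^5}.$$
As $N/m$ is bounded and $n^\varepsilon m^{1/3}=o(m^{2/5})$, rescaling $h$ gives the second condition in (9). The first follows from $|\zeta_j|^2\le\min(N,(1+o(1))n)$ for $j\le m_N$. ∎

## Appendix D. Proof of Lemma 1

We drop the subscript $B$ and write $M_z$, $P_z$.

(a) For $|z|=1$, we have $M_z=(B-z)^*(B-z)$. Jensen's formula gives $\omega(f_B)=0$. Expanding the two resolvents also gives
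$$\bar P:=\omega(P)=\sum_{p\ge0}B^p(B^T)^p,\qquad\bar P=I+B\bar PB^T,\qquad\operatorname{tr}(\bar P-I)=\Psi(B).$$

(b) By definition, $K(w,z)$ is the derivative of $-\frac12\ln\det M_w$ when $B$ moves with velocity $v(B,z)$ and $w$ moves with velocity $w/2$. The corresponding derivative of $M_w$ is
$$(M_w-I)-B^TP_zB-\frac12\big(P_z(M_w-I)+(M_w-I)P_z\big).$$
Therefore
$$K(w,z)=\frac12\operatorname{tr}(P_wB^TP_zB)-\frac12\operatorname{tr}\big((P_w-I)(P_z-I)\big).\tag{21}$$
Consider the bilinear form $b(E,F)=\operatorname{tr}(M_w^{-1}EM_z^{-1}F)$, and let
$$D=M_w-M_z=(\bar z-\bar w)B+(z-w)B^T.$$
Both $b(E,D)$ and $b(D,E)$ equal $\operatorname{tr}(M_z^{-1}E)-\operatorname{tr}(M_w^{-1}E)$. Taking $E=B$ gives $b(B,B^T)=b(B^T,B)$ for $w\ne z$, and then for all $w,z$ by continuity. Averaging over the conjugates of $w$ and $z$ yields
$$\operatorname{tr}(P_wB^TP_zB)=\operatorname{tr}(P_wBP_zB^T).$$
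This proves that (21) is symmetric. It also gives
$$2\,\omega(K(w,\cdot))=\operatorname{tr}(P_wB\bar PB^T)-\operatorname{tr}\big((P_w-I)(\bar P-I)\big)=\operatorname{tr}(\bar P-I).$$

(c) Let $\dot P$ be the derivative of $\bar P$ in the direction $\bar v=\frac12(B-\bar PB-B\bar P)$. Differentiating $\bar P=I+B\bar PB^T$,
$$\dot P-B\dot PB^T=-(\bar P-I)^2-B\bar P^2B^T.$$
The right-hand side is negative semidefinite. Iterating the equation gives $\dot P\preceq-B\bar P^2B^T$. Since $\bar P\succeq I$, this is at most $-B\bar PB^T=-(\bar P-I)$. Take the trace. ∎

## Appendix E. Proof of Lemma 2

Let $R_z$ be the value of $R$ at $t=0$, so that $\|R-R_z\|\le2t$. Put $w=y$ if $d=1$, and $w=y_1+iy_2$ if $d=2$, where $y_1,y_2$ are the columns of $y$. A direct computation gives
$$\langle By,yR_z\rangle-\frac12\|By\|^2-\frac12\|y\|^2=-\frac12\,w^*M_B(z)w.\tag{22}$$
On $\{\|x\|\le\eta\}$, Stirling's formula and the expansion of $\ln\det(I-y^Ty/m)$ show that the density of $y$ is the standard Gaussian density multiplied by a factor
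$$1+\frac{q(y)}m+O\Big(\frac{1+\|y\|^8}{m^2}\Big).\tag{23}$$
Here $q$ is a polynomial with Gaussian mean zero, invariant under $y\mapsto yO$ for orthogonal $O$. The factor (23) is also bounded above by a constant.

**Long steps.** Suppose first that $\vartheta>m$. Then $W\le e^{C(m+\sqrt m\vartheta)}$, and Rayleigh domination bounds the contribution by $e^{-cm^2}$.

Suppose next that $\vartheta\le m$ and $\|x\|>\eta$. Let $u=\det(I-x^Tx)^{1/d}$, so that $u\le e^{-\eta^2/d}$. Since $|\det R|=|z|^d$, the inequality of arithmetic and geometric means gives $\operatorname{tr}(R^T(I-x^Tx)R)\ge d\,u|z|^2$. Hence
$$\ln W\le\frac m2\|xR\|^2\le\frac{\vartheta^2}2+\frac{md}2|z|^2(1-u).$$
The density of $x$ is at most $Cm^{kd/2}u^{d(m-k-d-1)/2}$, and $\mathbb Ee^{\min(\vartheta,m)^2/2}\le1+m^2/2$. Since $|z|\le1+o(1)$ and $\ln u+1-u\le-(1-u)^2/2$, the contribution is at most $e^{-cm}$.

Suppose finally that $\|x\|\le\eta$ and $t>t_0$. As $M_B(z)\succeq(1-|z|^2)I$, the expression (22) is at most $o(m)$. Replacing $R_z$ by $R$ adds at most $2\|B\|\eta^2mt$. This is at most $mt^2=\vartheta^2/4$ if $2\|B\|\eta^2\le t_0$. By Rayleigh domination, the contribution is at most $e^{o(m)-mt_0^2}$. This proves (a).

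**Short steps.** For a standard Gaussian $y$, define
$$g_i(B,R)=\mathbb E\Big[q(y)^i\exp\Big(\langle By,yR\rangle-\frac{1+\varepsilon}2\|By\|^2\Big)\Big],\qquad i=0,1.$$
By (22) and the hypothesis on $\mathcal K$, if $t_0$ is small, the full exponent including the Gaussian density is at most $-c\|y\|^2$ for $t\le t_0$. The functions $g_i$ are thus smooth on a neighbourhood of the relevant set, and
$$g_0(B,R_z)=\det\big(M_B(z)+\varepsilon B^TB\big)^{-d/2},\qquad g_0(0,R)=1,\qquad g_1(0,R)=0.$$
By (23), the contribution of the short steps is
$$g_0(B,R_z)+\frac{g_1(B,R_z)}m+\mathbb E\big[(g_0(B,R)-g_0(B,R_z))\mathbf 1_{t\le t_0}\big]+O(m^{-3/2}).\tag{24}$$
Since $\mathbb Et=O(m^{-1/2})$, this and (a) prove (b).

Now let $\varepsilon=0$. If $d=1$, the expectation in (24) is zero. If $d=2$, note that $g_0$ is invariant under orthogonal conjugation of $R$. The function $g(b,t)=g_0(B,R(\operatorname{Re}z,b,t))$ is therefore even in $b$ and in $t$, and its derivatives are $O(\|B\|)$. As $b^2-(\operatorname{Im}z)^2=t^2$, we get
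$$|g_0(B,R)-g_0(B,R_z)|\le C\|B\|t^2.$$
Moreover $\mathbb Et^2\le1/(2m)$. Taking the logarithm of (24) gives the expansion in (c), with $|\gamma_m(B)|\le C\|B\|$.

If $\operatorname{Im}z$ is bounded away from zero, (6) tends to the Rayleigh law and $m\mathbb Et^2\to1/2$. Taylor's formula gives the limit
$$\gamma(B,z)=e^{-2f_B(z)}\Big(g_1(B,R_z)+\frac{\partial_bg(\operatorname{Im}z,0)}{4\operatorname{Im}z}+\frac{\partial_t^2g(\operatorname{Im}z,0)}4\Big).$$

For (d), the reweighted density of $y$ is at most $Ce^{-c\|y\|^2}$. The Gaussian law with exponent (22) satisfies $\mathbb Eyy^T=\operatorname{Re}\mathbb Eww^*=d\,P_B(z)$. Inserting $yy^T$ in the expansion above changes this value by $O(\mathbb Et+1/m)=O(m^{-1/2})$. ∎

## Appendix F. Proof of Lemma 3

(a) Let $\Theta=\sqrt m\,X_mBX_m^T$. Denote by $\Theta_b$ and $T_b$ the diagonal blocks of $\Theta$ and $T_m$. Since $\|X_m\|^2=k$, we have
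$$\sum_b\|\Theta_b\|\le k\sqrt m\,\|B\|,\qquad\|T_b\|\le\sqrt2\max_{j\le m}|\zeta_j|+\vartheta_b.$$
A Rayleigh variable is the norm of a standard Gaussian vector in the plane. By Gaussian concentration and domination, $\mathbb Ee^{u\vartheta_b-u^2/2}\le e^{\sqrt2u}$ for $u\ge0$. Integrating over $T_m$ in (7) and using (9) gives $\ln L_m(B)\le3km\|B\|$. Jensen's inequality gives $\ln L_m(B)\ge-3km\|B\|-m\|B\|^2/2$.

(b) Fix $\varepsilon\in(0,1)$ and let $m_1$ be the first cut not smaller than $\varepsilon m$. Iterate (8) from $m$ down to $m_1$, starting at $B_m=B$, with steps $(x_j,R_j)$ and weights $W_j$. The definition of $B'$ gives
$$j'\|B_{j'}\|^2\le j\|B_j\|^2-j\|B_jx_j\|^2.$$
Hence $\|B_j\|\le R_0/\sqrt\varepsilon$ and $\sum_jj\|B_jx_j\|^2\le mR_0^2$. We may thus multiply every $W_j$ by $e^{-\varepsilon j\|B_jx_j\|^2/2}$, at a total cost of at most $e^{\varepsilon mR_0^2/2}$.

For every matrix $B$,
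$$M_B(z)+\varepsilon B^TB=(1+\varepsilon)\Big(B-\frac z{1+\varepsilon}\Big)^*\Big(B-\frac z{1+\varepsilon}\Big)+\Big(1-\frac{|z|^2}{1+\varepsilon}\Big)I.$$
So Lemma 2(b) applies on the ball of radius $R_0/\sqrt\varepsilon$. Let $f^\varepsilon_B=-\frac12\ln\det(M_B+\varepsilon B^TB)$. We normalize each modified weight and use part (a) at $m_1$. This gives
$$\ln L_m(B)\le\frac{\varepsilon mR_0^2}2+3kR_0\sqrt\varepsilon\,m+\sup\sum_{\text{cuts }j\in(m_1,m]}d_j\,f^\varepsilon_{B_j}(z_j)+o(m),\tag{25}$$
where the supremum is over all possible paths $(B_j)$.

We claim that this supremum is at most $o(m)$. Write $B_j=\sqrt{m/j}\,\Pi_jB\Pi_j^T$, where $\Pi_m=I$ and $\Pi_{j'}=(I-x_jx_j^T)^{1/2}\Pi_j$. The matrices $\Sigma_j=\Pi_j^T\Pi_j$ satisfy $0\preceq\Sigma_{j'}\preceq\Sigma_j\preceq I$. By polar decomposition, $B_j$ is orthogonally conjugate to $\sqrt{m/j}\,\Sigma_j^{1/2}B\Sigma_j^{1/2}$. The function $f^\varepsilon$ is invariant under this conjugation.

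Divide $(m_1,m]$ into $N^2$ equal intervals. By monotonicity, $\operatorname{tr}\Sigma_j$ varies by more than $1/N$ on at most $kN$ of them. These contribute $O(m/N)$. On each other interval, $f^\varepsilon_{B_j}$ is uniformly close to a single function $f^\varepsilon_{B_*}$, with an error that vanishes as $N\to\infty$ independently of the path. By (12), the sum over that interval is governed by $\omega(f^\varepsilon_{B_*})$. For every matrix $B_*$, Jensen's formula gives
$$\omega(f^\varepsilon_{B_*})\le-\int\ln|\det(B_*-z)|\,\omega(dz)\le0.$$
Letting $n\to\infty$ and then $N\to\infty$ proves the claim. Finally let $\varepsilon\to0$ in (25). ∎

## Appendix G. Proof of Theorem 2

Given $(U,V)$, the model (4) is of the form (1) with $k=2$ and
$$A_n=\begin{pmatrix}a_n&b_n\\0&0\end{pmatrix},\qquad a_n=\frac{\sqrt\lambda\,V^TU}n,\qquad a_n^2+b_n^2=\frac{\lambda\|U\|^2\|V\|^2}{n^2},\qquad b_n\ge0.$$
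Thus $A_n$ converges in probability to a matrix $A$ with $r(A)=|a|$. If $|a|\ge1$, the tests of Section III-G depend only on $A$, so they apply.

Let $|a|<1$. For every deterministic sequence $A_n\to A$, (3) and contiguity show that the likelihood ratios of $\mathbb P_{n,A_n}$ and $\mathbb P_{n,A}$ differ by $o(1)$ in $L^1(\mathbb P_{n,0})$. The same then holds for the mixture over $(U,V)$. The conclusions of Theorem 1(i) carry over, and it remains to evaluate (2).

Put $c=s-a^2$. Expanding the $2\times2$ determinant,
$$q(z):=\det M_A(z)=|z-a|^2+(1+c)(1-|z|^2).$$
Since $\Delta q=-4c$, we have $|\nabla f|^2=\frac12\Delta f-c/q$. Green's formula gives
$$\frac12\int_{\mathbb D}\Delta f=\pi\int\frac{a\operatorname{Re}z+c}{|z-a|^2}\,\omega(dz)=\frac{\pi s}{1-a^2}.$$
Let $Q(u)=(1+s-cu)^2-4a^2u$. Integrating first over the angle,
$$\int_{\mathbb D}\frac cq=\pi\int_0^1\frac{c\,du}{\sqrt{Q(u)}}=\pi\Big[\ln\big(c(1+s)+2a^2-c^2u-c\sqrt{Q(u)}\big)\Big]_0^1=\pi\ln(1+c).$$
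This computation assumes $a\ne0$, and the case $a=0$ follows by continuity. Finally $\det(I-A\otimes A)=1-a^2$. Substituting in (2) gives the stated variance. ∎
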